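# Sharp Stability of the Smoothing Problem on the Lorenz Attractor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering the hidden coordinates of the Lorenz '63 system from one observed coordinate is a standard test of data-driven smoothing. The existing finite-window theory is local, and does not cover the attractor on which the test is run. We determine how stable the problem is there, (i) in the worst case and (ii) on average over the physical measure. When $x$ or $y$ is observed, the smoothing map exists on the whole attractor, but its best Hölder exponent is $16/(49+3\sqrt{1201})\approx0.1046$, however long the window. With white noise of size $\varepsilon$ on a window of length $T$, the least mean-square error in the initial state has exact order $\varepsilon^2+e^{-\kappa T}\varepsilon^{\zeta}$, with explicit $\kappa\approx9.16$ and $\zeta\approx1.5685$. The coordinate $z$, from which the system is not observable, determines the state up to symmetry, and on a fixed window it does so with the better exponents $1/2$ and $1.7591$. Forecasting, in contrast, is Lipschitz for all three coordinates.

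## 1. Introduction

The purpose of this paper is to find the sensitivity to observational error of a basic benchmark in state estimation. We consider

$$
\dot x=\sigma(y-x),\qquad \dot y=x(\rho-z)-y,\qquad \dot z=xy-\beta z, \tag{1.1}
$$

with $\sigma=10$, $\rho=28$ and $\beta=8/3$. One coordinate $p$ is observed on $[0,T]$, and the other two form $q$. Calvello, Carlson, Kovachki, Manta and Stuart [5] study the smoothing and forecasting maps

$$
\Psi_S^\dagger:p|_{[0,T]}\mapsto q|_{[0,T]},\qquad \Psi_F^\dagger:p|_{[0,T]}\mapsto p|_{[T,T+\tau]} .
$$

For $p=x$ they construct both maps over compact sets of initial states with $x_0\neq0$. Their experiments, including one with noisy data, take place on the attractor, which is not such a set. We ask two questions: (i) what is the modulus of continuity of $\Psi_S^\dagger$ on the attractor; (ii) how fast does the error of the best possible smoother vanish with the noise?

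The answers depend only on the eigenvalues $\lambda_u,-\lambda_s,-\beta$ of (1.1) at the origin, where

$$
\lambda_u=\tfrac12(\sqrt{1201}-11)\approx11.83,\qquad \lambda_s=\tfrac12(\sqrt{1201}+11)\approx22.83 .
$$

They are expressed through

$$
\alpha=\frac{\beta}{\lambda_s+\beta}\approx0.1046,\qquad \theta=1+\frac{\lambda_u}{\lambda_s}\approx1.5181,
$$

$$
\kappa=\lambda_u-\beta\approx9.16,\qquad \zeta=2\alpha+(1-\alpha)\theta\approx1.5685 .
$$

### 1.1. Context and Literature Review

The embedding theorems of Takens [20] and of Sauer, Yorke and Casdagli [17] concern generic observation functions. So do quantitative results such as the Hölder bounds of Hunt and Kaloshin [9] and the prediction error estimates of Barański, Gutman and Śpiewak [4]. They give no information about a prescribed coordinate.

The coordinates of (1.1) are known to be exceptional, because of the symmetry $(x,y,z)\mapsto(-x,-y,z)$ [11]. In particular, reconstruction from $x$ collapses the $z$-axis; see Cross and Gilmore [7]. Recent error bounds for kernel methods in delay coordinates are applied to (1.1) only on boxes away from this axis, for that reason [23]. The weak observability near $x=0$ is examined numerically in [18].

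In data assimilation, $x$ is known to synchronize the other two coordinates [15]. Sanz-Alonso and Stuart [16] use this mechanism to show that the long-time filtering error has mean square $O(\varepsilon^2)$. That result concerns the end of a very long record, whereas smoothing requires the whole trajectory on a finite one.

### 1.2. Contributions and Outline

Our contributions are as follows.

**(C1)** We compute, up to constants, the distance between any two observed paths on the attractor (Proposition 2.2). This gives global existence and Lipschitz continuity of $\Psi_F^\dagger$, and global existence and the exact modulus of continuity of $\Psi_S^\dagger$ (Theorems 3.1 and 3.2).

**(C2)** We find the exponent of every moment of the optimal smoothing error under the physical measure (Theorem 4.3). Moments of order below $\theta$ scale like the noise. Higher moments, including the mean square, do not.

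**(C3)** For $p=x$ or $y$ we find the optimal mean-square error jointly in the noise level and the window length (Theorem 5.1).

*Table 1. Exact orders on a fixed window. For $p=z$ the state is recovered up to symmetry.*

| Observed | Forecasting, data error $\delta$ | Smoothing, data error $\delta$ | Smoothing, mean square at noise $\varepsilon$ |
|---|---|---|---|
| $x$ or $y$ | $\delta$ | $\delta^{\alpha}\approx\delta^{0.1046}$ | $\varepsilon^{\zeta}\approx\varepsilon^{1.5685}$ |
| $z$ | $\delta$ | $\delta^{1/2}$ | $\varepsilon^{1+\theta/2}\approx\varepsilon^{1.7591}$ |

The lower bounds hold for every method, whatever its architecture or training set. We have not found these exponents in the literature.

Section 2 describes the geometry of the attractor as seen through each coordinate. Section 3 treats the worst case, Section 4 noisy data, and Section 5 long windows. Section 6 lists open questions. Three proofs are deferred to the appendices.

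### 1.3. Key Pre-Existing Methodologies

Two works are closest to ours. Casdagli, Eubank, Farmer and Gibson [6] introduced pointwise measures of noise amplification, and explained that $z$ is poorly resolved when $x$ is small. Paulin, Jasra, Crisan and Beskos [14] proved concentration of the smoother for Lebesgue-almost every initial state, with constants depending on that state. We control the dependence on the state over the whole attractor. It is singular enough to change the exponent of the mean-square error.

That $z$ can be used to infer $x^2$ and $y^2$ was observed numerically in [12]. Our tools are classical: Sternberg linearization [19], Le Cam's two-point method [21, Chapter 2] and Duncan's formula for mutual information [8]. The facts about the attractor that we use are collected in Fact 1.1. They rest on Tucker's computer-assisted theorem [22].

### 1.4. Notation

We write $\xi=(x,y,z)$ and $w=(x,y)$. The flow is $\Phi_t$, the symmetry is $\mathsf S(w,z)=(-w,z)$, and *the axis* is the set $\{w=0\}$. For solutions starting at $\xi$ and $\xi'$, the difference between the two values of a quantity $g$ is $\Delta g$. A quantity without a time argument is evaluated at $t=0$, except inside a function norm.

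We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants never depend on the states, on $\delta$ or on $\varepsilon$. They may depend on $T$ unless we say otherwise.

### 1.5. Dynamical System Setup

Let $\mathcal A$ be the global attractor, that is, the compact set of states whose orbits are defined and bounded for all $t\in\mathbb R$. These orbits are analytic in $t$. The axis is invariant and carries the equation $\dot z=-\beta z$, so it meets $\mathcal A$ only at the origin.

The following is established in [22, 13, 3], with the smoothness of the foliation in [1]; see also the book [2].

**Fact 1.1 (The Lorenz Attractor).** *There is an attractor $\Lambda\subset\mathcal A$ containing the origin, and an ergodic invariant probability measure $\mu$ with support $\Lambda$, with the following properties.*

*(a) Over $\Lambda$ there is a continuous invariant splitting $E^s\oplus E^{cu}$. The line $E^s$ is uniformly contracted, and the plane $E^{cu}$ contains the vector field.*

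*(b) The measure $\mu$ is an SRB measure with one positive Lyapunov exponent. Its unstable curves lie in $\Lambda$, their tangents together with the vector field span $E^{cu}$, and its conditional measures on them are absolutely continuous.*

*(c) The stable manifold $W^s(0)$ of the origin meets every arc of these curves.*

*(d) Every nonconstant orbit in $\Lambda$ crosses the interior of a cross-section carrying a $C^1$ foliation by stable curves. The flux of $\mu$ through the section, projected along these curves, has a bounded density.*

Properties (c) and (d) come from the one-dimensional quotient of the return map. It is expanding, so every interval is eventually cut by $W^s(0)$, and its invariant density is bounded. By [10], the densities in (b) are positive and continuous, and $\mu$ has positive entropy.

We measure the distance between observations by

$$
D_p(\xi,\xi')=\|\Delta p\|_{L^2(0,T)} ,
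$$

and the distance between states by

$$
\ell_x=\ell_y=|\xi-\xi'|,\qquad \ell_z=\min\{|\xi-\xi'|,\ |\xi-\mathsf S\xi'|\}.
$$

For fixed $T$, the distance between initial states is comparable to the $L^2$ or $C^j$ distance between the full trajectories. It therefore suffices to study the following problems.

**(P1)** *Worst case.* Find the order of

$$
\omega_p(\delta)=\sup\{\ell_p(\xi,\xi'):\ \xi,\xi'\in\mathcal A,\ D_p(\xi,\xi')\le\delta\}.
$$

**(P2)** *Average case.* Let $\xi\sim\mu$, and observe $dY=p(t)\,dt+\varepsilon\,dW$ on $[0,T]$, where $W$ is an independent Brownian motion. Find the order of

$$
\mathcal R_{p,k}(\varepsilon,T)=\inf_{\hat\xi}\ \mathbb E\,\ell_p(\hat\xi(Y),\xi)^k ,
$$

the infimum being over all measurable estimators.

## 2. Observability on the Attractor

The poorly observed states are those near the origin. We describe the shape of the attractor there, then the distance between observed paths, and finally the mass of these states.

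### 2.1. Coordinates at the Origin

For nonnegative integers $n_i$,

$$
n_1\lambda_u-n_2\lambda_s-n_3\beta=-\tfrac{11}{2}(n_1+n_2)-\tfrac83n_3+\tfrac{\sqrt{1201}}2(n_1-n_2).
$$

Comparing rational and irrational parts shows that this equals $\lambda_u$, $-\lambda_s$ or $-\beta$ only if $n_1+n_2+n_3=1$. There are thus no resonances, and Sternberg's theorem [19] gives a $C^\infty$ local conjugacy $\psi$ to the linearized flow, tangent to the identity. The map $\frac12(\psi+\mathsf S\psi\mathsf S)$ is another such conjugacy, and it commutes with $\mathsf S$.

We obtain smooth coordinates $(u,s,v)$ near a box $B=\{|u|,|s|,|v|\le b\}$ in which

$$
\Phi_t(u,s,v)=(e^{\lambda_ut}u,\ e^{-\lambda_st}s,\ e^{-\beta t}v),\qquad \mathsf S(u,s,v)=(-u,-s,v). \tag{2.1}
$$

Put $r=\max\{|u|,|s|\}$. The axis is the fixed set of $\mathsf S$, so it is $\{r=0\}$. On the axis, $z$ is a smooth function of $v$ which commutes with dilations and has derivative $1$ at zero; hence $z=v$ there. Since $z-v$ is even in $(u,s)$, we have on $B$

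$$
|w|\asymp r,\qquad z=v+O(r^2). \tag{2.2}
$$

Also, every smooth $g$ which is constant on the axis satisfies

$$
|g(u,s,v)-g(u,s,v')|\lesssim r\,|v-v'| . \tag{2.3}
$$

By compactness, $|w|\gtrsim1$ on $\mathcal A\setminus\operatorname{int}B$, and $r\ge c_B$ on $\mathcal A\cap\partial B$ for some $c_B>0$.

**Lemma 2.1 (Distance from the Axis).** *On $\mathcal A$ we have $|z|\lesssim|w|^{\beta/\lambda_s}$.*

*Proof.* By (2.2) it suffices to prove $|v|\lesssim r^{\beta/\lambda_s}$ at points of $\mathcal A\cap B$ with $v\ne0$. The backward orbit of such a point first reaches $\partial B$ at some time $-t\le0$. By (2.1), $r\ge c_Be^{-\lambda_st}$ and $|v|\le be^{-\beta t}$. ∎

### 2.2. The Distance Between Observed Paths

Define

$$
d_x=d_y=|\Delta w|+|\Delta(zw)|,\qquad d_z=|\Delta z|+|\Delta(ww^\top)|,
$$

and put $\bar w=\max\{|w|,|w'|\}$. On $\mathcal A\times\mathcal A$,

$$
d_x\asymp|\Delta w|+\bar w\,|\Delta z|,\qquad d_z\asymp|\Delta z|+\bar w\,\min_\pm|w\pm w'| . \tag{2.4}
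$$

The first relation follows from $\Delta(zw)=w\Delta z+z'\Delta w$. The second follows from $|\Delta(ww^\top)|\asymp|w-w'|\,|w+w'|$.

**Proposition 2.2 (Observability Inequality).** *Let $p\in\{x,y,z\}$, let $T,T_1>0$ and let $j\ge0$. On $\mathcal A\times\mathcal A$,*

$$
D_p\asymp d_p\qquad\text{and}\qquad \|\Delta p\|_{C^j([0,T_1])}\lesssim d_p .
$$

*Proof.* *Upper bounds.* A smooth function $g$ vanishing on the axis has $|\partial_zg|\lesssim|w|$ on bounded sets, so $|\Delta g|\lesssim|\Delta w|+|w||\Delta z|$. For $p=x,y$ we apply this to the time derivatives of $p\circ\Phi_t$, uniformly in $t\le T_1$. For $p=z$ we use that $(x^2,xy,y^2,z)$ solves the closed polynomial system

$$
\begin{aligned}
\tfrac{d}{dt}x^2&=2\sigma(xy-x^2), & \tfrac{d}{dt}(xy)&=\sigma y^2+(\rho-z)x^2-(\sigma+1)xy,\\
\tfrac{d}{dt}y^2&=2(\rho-z)xy-2y^2, & \dot z&=xy-\beta z,
\end{aligned} \tag{2.5}
$$

and apply Gronwall's inequality.

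*Lower bounds.* It suffices to show $d_p\lesssim\|\Delta p\|_{C^3([0,T])}$. Indeed, for every $\eta>0$ we have $\|f\|_{C^3}\le\eta\|f\|_{C^4}+C_\eta\|f\|_{L^2}$, and the upper bound lets us absorb the $C^4$ term.

For $p=x$, the required bound follows from

$$
y=x+\dot x/\sigma,\qquad xz=\rho x-y-\dot y,\qquad \sigma yz=\tfrac{d}{dt}(xz)+(\sigma+\beta)xz-x^2y .
$$

These express $(w,zw)$ as a polynomial in $x$ and its first three derivatives.

For $p=z$, put $\eta=\|\Delta z\|_{C^2([0,T])}$. The last equation of (2.5) gives $\|\Delta(xy)\|_{C^1}\lesssim\eta$. The equations for $x^2$ and $y^2$ then give

$$
\Delta(x^2)(t)=a_1e^{-2\sigma t}+O(\eta),\qquad \Delta(y^2)(t)=a_2e^{-2t}+O(\eta),
$$

where $a_1,a_2$ are the initial differences. The equation for $xy$ now reads

$$
a_1(\rho-z(t))e^{-2\sigma t}+\sigma a_2e^{-2t}=O(\eta)\quad\text{on }[0,T].
$$

Suppose the two functions multiplying $a_1$ and $a_2$ were linearly dependent. By analyticity, $\rho-z(t)=ce^{(2\sigma-2)t}$ on $\mathbb R$, and boundedness forces $z\equiv\rho$. Then $\dot y=-y$, so $y\equiv0$ and $\dot z=-\beta\rho$, a contradiction. The functions are therefore independent, uniformly over the compact set $\mathcal A$. Hence $|a_1|+|a_2|\lesssim\eta$, and $d_z\lesssim\eta$.

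The lower bound for $p=y$ is proved in Appendix A. ∎

### 2.3. The Physical Measure Near the Origin

The next two lemmas are proved in Appendix B. The first bounds the mass of the poorly observed states.

**Lemma 2.3 (Mass Near the Axis).** *For $0<h'\le h$,*

$$
\mu\{\xi\in B:|u|\le h\}\lesssim h,\qquad \mu\{\xi\in B:|u|\le h',\ |s|\le h\}\lesssim h'h^{\theta-1}.
$$

*In particular, $\mu\{|w|\le h\}\lesssim h^\theta$.*

The second says that two sheets of the attractor, both carrying mass, approach the origin one above the other.

**Lemma 2.4 (Two Sheets).** *There are points $\xi_i=(0,s_0,v_i)\in\Lambda\cap\operatorname{int}B$, for $i=1,2$, with $s_0\ne0$, $v_1\neq0$ and $v_1\ne v_2$, such that the following holds. For every neighbourhood $N\subset B$ of $\xi_i$, the image of $\mu|_N$ under $(u,s)$ dominates a positive multiple of Lebesgue measure near $(0,s_0)$. For $i=1$, the same holds for the image under $(u,v)$ near $(0,v_1)$.*

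## 3. Existence and Regularity of the Maps

Proposition 2.2, with $T_1=T+\tau$, immediately settles the forecasting problem.

**Theorem 3.1 (Regularity of $\Psi_F^\dagger$).** *For each $p\in\{x,y,z\}$, the forecasting map exists on the set of all $p$-paths of $\mathcal A$. It is Lipschitz there from $L^2(0,T)$ to $C^j([T,T+\tau])$, for every $j$.*

For smoothing, set $\alpha_x=\alpha_y=\alpha$ and $\alpha_z=1/2$.

**Theorem 3.2 (Regularity of $\Psi_S^\dagger$).** *For each $p\in\{x,y,z\}$ and $T>0$,*

$$
\ell_p\lesssim\min\{D_p/|w|,\ D_p^{\alpha_p}\}\qquad\text{on }\mathcal A\times\mathcal A, \tag{3.1}
$$

*where the first entry is omitted if $w=0$. Thus the smoothing map exists on all of $\mathcal A$, up to the symmetry $\mathsf S$ when $p=z$. Moreover, as $\delta\to0$,*

$$
\omega_p(\delta)\asymp\delta^{\alpha_p}.
$$

*The lower bound is attained by pairs in $\Lambda$, and it persists if $L^2$ is replaced by any $C^j$. For $p=x,y$ its constant does not depend on $T$.*

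*Proof.* Let $p=x$ or $y$. If $\bar w=0$, both states are the origin. Otherwise Proposition 2.2, (2.4) and Lemma 2.1 give

$$
|\Delta w|\lesssim D_p,\qquad |\Delta z|\lesssim\min\{D_p/\bar w,\ \bar w^{\beta/\lambda_s}\}\le (D_p/\bar w)^{\alpha}\,\bar w^{(1-\alpha)\beta/\lambda_s}=D_p^\alpha .
$$

For $p=z$ we have $|\Delta z|\lesssim D_z$ and

$$
\min_\pm|w\pm w'|\lesssim\min\{D_z/\bar w,\ \bar w\}\le D_z^{1/2}.
$$

As $|w|$ and $D_p$ are bounded, (3.1) follows.

For the lower bound with $p=x,y$, take the states $\Phi_t\xi_1$ and $\Phi_t\xi_2$ from Lemma 2.4, with $t\ge0$. Their forward orbits stay in $B$ and have the same coordinates $(u,s)$. By (2.1) and (2.3),

$$
|\partial^j\Delta p(t')|\le C_j\,e^{-(\lambda_s+\beta)(t+t')}\quad\text{for all }t'\ge0,\qquad \ell_p\asymp e^{-\beta t}. \tag{3.2}
$$

Choose $t$ so that $e^{-(\lambda_s+\beta)t}$ is a small fixed multiple of $\delta$.

For $p=z$, compare the origin with $(u,0,0)$. This point lies on the unstable manifold of the origin, and hence in $\Lambda$. Here $d_z\lesssim u^2$ and $\ell_z\asymp|u|$. ∎

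The smoothing map is thus continuous on a compact set of paths, and it extends continuously to the ambient space by Dugundji's theorem. The universal approximation argument of [5, Section 5] therefore applies on the whole attractor. Accuracy has a steep price, however.

**Corollary 3.3 (Accuracy Forces Sensitivity).** *Suppose that $\Psi$ maps each $x$-path of $\Lambda$ to within $\eta$, in the supremum norm, of the corresponding $z$-path. For small $\eta$, the Lipschitz constant of $\Psi$ from $C^j$ to $C^0$ is at least $c_j\,\eta^{-\lambda_s/\beta}$, where $\lambda_s/\beta\approx8.56$.*

*Proof.* For the pairs in (3.2) with $t$ large, (2.2) gives $|\Delta z|\asymp e^{-\beta t}$. Choose $t$ with $|\Delta z|=3\eta$. The outputs of $\Psi$ differ by at least $\eta$, and the inputs by $O(\eta^{1/\alpha})$. Finally, $1-1/\alpha=-\lambda_s/\beta$. ∎

**Remark 3.4 (Other Observations).** Estimate (3.2) uses only that $p$ is constant on the axis. It therefore applies to any finite family of smooth observables that are odd under $\mathsf S$, sampled at any finite set of times. In particular, no delay reconstruction of the Lorenz attractor from $x$ has an inverse with Hölder exponent above $\alpha$.

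## 4. Smoothing from Noisy Observations

The pairs in (3.2) lie in a set of measure zero. We now show that nearby pairs carry enough mass to dominate the mean-square error. We use the two-point method in the following form.

**Lemma 4.1 (Two-Point Bound).** *Let $\pi$ be a measure on $\Lambda\times\Lambda$, of total mass $|\pi|$, whose two marginals are at most $\mu$. Suppose that $D_p\le C_0\varepsilon$ and $\ell_p\ge\eta$ hold $\pi$-almost everywhere. Then $\mathcal R_{p,k}\ge c\,\eta^k|\pi|$, where $c>0$ depends only on $C_0$ and $k$.*

*Proof.* Let $P_\xi$ be the law of $Y$ given $\xi$, and let $Z$ be a standard normal variable. By the Cameron–Martin formula,

$$
\int\min\{dP_\xi,dP_{\xi'}\}=2\,\mathbb P\big(Z>D_p/(2\varepsilon)\big)\ge2\,\mathbb P(Z>C_0/2).
$$

Every estimate is at distance at least $\eta/2$ from one of $\xi$ and $\xi'$. The two conditional risks therefore sum to at least $2(\eta/2)^k\,\mathbb P(Z>C_0/2)$. The integral of this sum against $\pi$ is at most twice the risk under $\mu$. ∎

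The next bound keeps track of $T$, for use in Section 5.

**Proposition 4.2 (Confusion of the Two Sheets).** *Let $p\in\{x,y\}$, $\varepsilon\le1$ and $e^{\beta T}\le\varepsilon^{\alpha-1}$. Then, with $c>0$ independent of $T$,*

$$
\mathcal R_{p,k}(\varepsilon,T)\ge c\,e^{-\kappa T}\varepsilon^{\alpha k+(1-\alpha)\theta}.
$$

*Proof.* Apply Lemma 2.4 to neighbourhoods on which $|v-v_i|<|v_1-v_2|/4$. Multiplying the two restrictions of $\mu$ by suitable densities, we obtain measures $\mu_1,\mu_2\le\mu$ with the same image under $(u,s)$. This image is a multiple of Lebesgue measure on a square $[-h_0,h_0]\times[s_0-h_0,s_0+h_0]$, with $h_0\le b$. Couple $\mu_1$ and $\mu_2$ by disintegrating over $(u,s)$. The resulting pairs satisfy

$$
u=u',\qquad s=s',\qquad |v-v'|\asymp1 .
$$

Define $t$ and $h$ by

$$
e^{-(\lambda_s+\beta)t}=\varepsilon,\qquad h=h_0\,\varepsilon\,e^{-\kappa(t+T)} .
$$

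Restrict the coupling to $|u|\le h$, and let $\pi$ be its image under $\Phi_t\times\Phi_t$. By invariance its marginals are at most $\mu$, and

$$
|\pi|\asymp h\asymp e^{-\kappa T}\varepsilon^{1+\kappa/(\lambda_s+\beta)}=e^{-\kappa T}\varepsilon^{(1-\alpha)\theta}.
$$

The orbits stay in $B$ until time $t+T$, because

$$
he^{\lambda_u(t+T)}=h_0\,\varepsilon^{1-\alpha}e^{\beta T}\le b .
$$

Hence (2.1) and (2.3) show that, $\pi$-almost everywhere, $\ell_p\gtrsim e^{-\beta t}=\varepsilon^\alpha$ and

$$
D_p^2\lesssim\int_t^{t+T}\big(he^{\kappa t'}+e^{-(\lambda_s+\beta)t'}\big)^2dt'\lesssim\varepsilon^2 .
$$

None of these constants depends on $T$. Lemma 4.1 completes the proof. ∎

**Theorem 4.3 (Optimal Error on a Fixed Window).** *Let $p\in\{x,y,z\}$, $T>0$ and $k>0$, with $k\ne\theta$. As $\varepsilon\to0$,*

$$
\mathcal R_{p,k}(\varepsilon,T)\asymp
\begin{cases}
\varepsilon^k, & k<\theta,\\
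\varepsilon^{\alpha_pk+(1-\alpha_p)\theta}, & k>\theta .
\end{cases}
$$

*For $k=\theta$, we have $\varepsilon^\theta\lesssim\mathcal R_{p,\theta}\lesssim\varepsilon^\theta\log(1/\varepsilon)$.*

*Proof.* *Upper bound.* Let $\Pi(\xi)\in\mathbb R^M$ consist of the first $M$ coefficients of the $p$-path of $\xi$ in the orthonormal cosine basis of $L^2(0,T)$. Proposition 2.2 gives $\|\Delta\dot p\|_{L^2}\lesssim D_p$. We may therefore fix $M$ so that

$$
|\Pi(\xi)-\Pi(\xi')|\ge\tfrac12D_p(\xi,\xi')\qquad\text{on }\mathcal A\times\mathcal A. \tag{4.1}
$$

The corresponding coefficients of the data are $Z=\Pi(\xi)+\varepsilon G$, where $G$ is a standard Gaussian vector independent of $\xi$. Let $\hat\xi$ be a measurable minimizer of $|Z-\Pi(\cdot)|$ over $\mathcal A$, and put $\delta=\varepsilon(1+|G|)$. Then $D_p(\hat\xi,\xi)\le4\delta$, so (3.1) gives

$$
\ell_p(\hat\xi,\xi)\lesssim\min\{\delta/|w|,\ \delta^{\alpha_p}\}.
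$$

We integrate over $\xi$ with $G$ fixed. By Lemma 2.3,

$$
\int\min\{\delta/|w|,\delta^{\alpha_p}\}^k\,d\mu
=\int_0^{\delta^{\alpha_p}}k\eta^{k-1}\mu\{|w|<\delta/\eta\}\,d\eta
\lesssim\int_0^{\delta^{\alpha_p}}\eta^{k-1}\min\{1,(\delta/\eta)^\theta\}\,d\eta . \tag{4.2}
$$

This is $O(\delta^k)$ for $k<\theta$, and $O(\delta^{\theta+\alpha_p(k-\theta)})$ for $k>\theta$. For $k=\theta$ it is $O(\delta^\theta\log(2+1/\delta))$. Now average over $G$.

*The lower bound $\varepsilon^k$.* Restrict $\mu$ to a small ball about a point of $\Lambda$ which is not an equilibrium. The pairs $(\xi,\Phi_\varepsilon\xi)$ have $D_p\lesssim\varepsilon$ and $\ell_p\gtrsim\varepsilon$, so Lemma 4.1 applies.

*The other lower bound.* For $p=x,y$ this is Proposition 4.2. For $p=z$, Lemma 2.4 gives a measure on $B$, dominated by $\mu$, whose image under $(u,v)$ is a multiple of Lebesgue measure on a square of half-width $h_0\le b$ about $(0,v_1)$. Put $h=h_0\varepsilon^{\theta/2}/3$. Couple its parts over $u\in[0,h]$ and $u'\in[2h,3h]$ so that $v=v'$. Then flow for the time $t$ given by $e^{-\lambda_st}=\varepsilon^{1/2}$.

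Since $3he^{\lambda_ut}=h_0\varepsilon^{1/2}$, the orbits stay in $B$. The resulting pairs satisfy

$$
v=v',\qquad r,r'\lesssim\varepsilon^{1/2},\qquad |u'|-|u|\gtrsim\varepsilon^{1/2}.
$$

By (2.2), $D_z\asymp d_z\lesssim\varepsilon$. As $|u|$ is Lipschitz and invariant under $\mathsf S$, we also have $\ell_z\gtrsim\varepsilon^{1/2}$. The mass is of order $\varepsilon^{\theta/2}$, so Lemma 4.1 gives $\mathcal R_{z,k}\gtrsim\varepsilon^{(k+\theta)/2}$. ∎

The estimator above attains the optimal order for every $k\neq\theta$ without using $\mu$. By Theorem 3.1, the forecast issued from it has mean-square error $O(\varepsilon^2)$.

## 5. Extensions to Long Windows

A longer window does not improve the worst case, because an orbit on $W^s(0)$ never leaves the neighbourhood of the origin. A typical orbit does leave, and its $z$ coordinate then becomes visible again. The following theorem measures this gain.

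**Theorem 5.1 (Optimal Error for All Windows).** *Let $p\in\{x,y\}$ and $T_0>0$. There is $\varepsilon_0>0$ such that*

$$
\mathcal R_{p,2}(\varepsilon,T)\asymp\varepsilon^2+e^{-\kappa T}\varepsilon^{\zeta}
$$

*for all $T\ge T_0$ and $0<\varepsilon\le\varepsilon_0$, with constants depending only on $T_0$.*

*Proof.* Throughout the proof, constants depend only on $T_0$.

*Step 1: an estimator.* Put

$$
T'=T-T_0,\qquad n=\max\{1,\lceil T'/T_0\rceil\},\qquad t_i=iT'/n\quad(0\le i\le n).
$$

The windows $[t_i,t_i+T_0]$ cover $[0,T]$, and $i\lesssim1+t_i$. Let $\Pi$ be as in (4.1), for windows of length $T_0$. The data on the $i$th window give $Z_i=\Pi(\Phi_{t_i}\xi)+\varepsilon G_i$. The standard Gaussian vectors $G_i$ may be correlated, but they are independent of $\xi$.

Take weights $a_i=1+i$ for $i<n$, and $a_n=1$. Let $\hat\xi$ be a measurable minimizer over $\xi'\in\mathcal A$ of

$$
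\max_i\ |Z_i-\Pi(\Phi_{t_i}\xi')|/a_i .
$$

Set $\delta=\varepsilon(1+\max_i|G_i|/a_i)$. Since $\sum_ia_i^{-2}\le3$, we have $\mathbb E\delta^2\lesssim\varepsilon^2$.

Let $\Delta$ refer to the orbits of $\xi$ and $\hat\xi$. Applying (4.1), Proposition 2.2 and (2.4) on each window gives

$$
|\Delta w(t)|\lesssim\delta(1+t)\quad(0\le t\le T),\qquad |w(t_i)|\,|\Delta z(t_i)|\lesssim\delta a_i .
$$

Since $\frac{d}{dt}(e^{\beta t}\Delta z)=e^{\beta t}\Delta(xy)$, it follows that for every $i$

$$
|\Delta z(0)|\lesssim\delta e^{\beta t_i}\Big(\frac{a_i}{|w(t_i)|}+1+t_i\Big). \tag{5.1}
$$

*Step 2: the upper bound.* Let $t_e$ be the exit time of $\xi$ from $B$, with $t_e=0$ outside $B$. By (2.1) and Lemma 2.3, $\mu\{t_e>t\}\lesssim e^{-\lambda_ut}$. Because $2\beta<\lambda_u$, the function $F=(1+t_e)e^{\beta t_e}$ belongs to $L^2(\mu)$.

Suppose that $t_e\le T'$, and choose $t_i$ within $T_0$ of $t_e$. We have $|w(t_e)|\gtrsim1$ and $|\dot w|\lesssim|w|$, so $|w(t_i)|\gtrsim1$. Then (5.1) gives $|\Delta z(0)|\lesssim\delta F$.

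Suppose instead that $t_e>T'$. Then $|w(0)|\gtrsim|s|$ and $|w(T')|\gtrsim|u|e^{\lambda_uT'}$. We combine (3.1) on the first window with (5.1) for $i=n$, and obtain

$$
|\Delta z(0)|\lesssim\delta F+\min\{\delta/\varrho,\ \delta^\alpha\},\qquad \varrho=\max\{|s|,\ |u|e^{\kappa T'}\}.
$$

Lemma 2.3 gives $\mu\{\xi\in B:\varrho\le h\}\lesssim e^{-\kappa T}h^\theta$. As in (4.2),

$$
\int_B\min\{\delta/\varrho,\delta^\alpha\}^2d\mu\lesssim e^{-\kappa T}\delta^\theta\int_0^{\delta^\alpha}\eta^{1-\theta}d\eta\lesssim e^{-\kappa T}\delta^\zeta .
$$

Given the noise, the mean-square error is therefore $O(\delta^2+e^{-\kappa T}\delta^\zeta)$. Since $\zeta<2$, averaging over the noise proves the upper bound.

*Step 3: the lower bound $e^{-\kappa T}\varepsilon^\zeta$.* This is needed only when it exceeds $\varepsilon^2$, that is, when $e^{\kappa T}<\varepsilon^{\zeta-2}$. Since $\beta<\kappa$ and $2-\zeta<1-\alpha$, we then have $e^{\beta T}\le\varepsilon^{\alpha-1}$. Proposition 4.2 applies.

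*Step 4: the lower bound $\varepsilon^2$, uniformly in $T$.* Let $m(T)$ be the least mean-square error in estimating $p(0)$ from the data on $[0,T]$. It is nonincreasing in $T$, and $\mathcal R_{p,2}(\varepsilon,T)\ge m(T)$.

Duncan's theorem [8] states that the mutual information between a square-integrable signal and its observation in independent white noise is $1/(2\varepsilon^2)$ times the integrated mean-square error of causal estimation. Apply it to the time-reversed data on $[0,N]$, where $N$ is a positive integer. By stationarity,

$$
I\big(\xi;Y|_{[0,N]}\big)=\frac1{2\varepsilon^2}\int_0^Nm(t)\,dt . \tag{5.2}
$$

Choose a finite partition with $\mu$-null boundaries whose entropy rate $H$ under $\Phi_1$ is positive. Let $L_i$ be the cell containing $\Phi_i\xi$. The sequence $(L_0,\dots,L_{N-1})$ has entropy at least $NH$.

By Theorem 4.3, $L_i$ can be estimated from the data on $[i,i+1]$ with an error probability that tends to zero with $\varepsilon$, uniformly in $i$. By Fano's inequality, its conditional entropy given the data is at most $H/2$ once $\varepsilon\le\varepsilon_0$. The left side of (5.2) is then at least $NH/2$. Letting $N\to\infty$ and using monotonicity gives $m(T)\ge H\varepsilon^2$ for every $T$. ∎

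**Remark 5.2 (Choice of Window).** The mean-square error has order $\varepsilon^2$ precisely when

$$
T\ge\frac{2-\zeta}{\kappa}\log\frac1\varepsilon-O(1),\qquad \frac{2-\zeta}{\kappa}\approx0.047 .
$$

The noisy experiment in [5, Section 6.2] uses $T=5$, for which $e^{-\kappa T}\approx10^{-20}$. The robustness reported there is consistent with Theorem 5.1. The anomalous term matters on short windows, whereas Theorem 3.2 and Corollary 3.3 apply to every window.

## 6. Conclusions and Future Directions

On the Lorenz attractor, forecasting and smoothing have different stability. A coordinate that is hard to see in the observed past has equally little effect on the observed future, so forecasting is Lipschitz. Smoothing must recover that coordinate regardless, and passages near a single equilibrium set its error. Several questions remain.

1. Our constants are not explicit. Does $\varepsilon^{-\zeta}\mathcal R_{x,2}(\varepsilon,T)$ converge for fixed $T$, and at what noise level does the asymptotic regime begin?
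2. At $k=\theta$ our bounds differ by a logarithm. Closing this gap appears to require finer information on $\mu$ across the sheets.
3. Do similar exponents arise for the Lorenz '96 and Kuramoto–Sivashinsky systems, when an unobserved invariant manifold passes through an equilibrium on the attractor?

## Appendix A. Observability from $y$

*Proof of Proposition 2.2, lower bound for $p=y$.* Suppose that $D_y/d_y\to0$ along a sequence of pairs in $\mathcal A$ with $d_y>0$. We may assume that the pairs converge to $(\xi,\xi')$.

The functions $\Delta x/d_y$ are bounded in every $C^j([0,T])$. By the case $p=x$, they are bounded below in $L^2$. Along a subsequence they converge in $C^1$ to some $f\ne0$. Since $\Delta y=\Delta x+\Delta\dot x/\sigma$, we have $f(t)=ce^{-\sigma t}$ with $c\ne0$.

The orbits of $\xi$ and $\xi'$ have the same $y$ on $[0,T]$, and hence on $\mathbb R$. Their difference in $x$ is a bounded solution of $\dot X=-\sigma X$, so it vanishes. Their difference in $z$ then vanishes in the same way. Thus $\xi=\xi'$.

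*Case $\xi=0$.* Write the first two equations of (1.1) as $\dot w=Aw-(0,zx)^\top$, with $A$ constant. Then

$$
\tfrac{d}{dt}(zw)=(A-\beta)\,zw+xy\,w-(0,z^2x)^\top .
$$

Both orbits tend to zero uniformly on $[0,T]$. The differences of the last two terms are therefore $o(|\Delta w|+|\Delta(zw)|)$, which is $o(d_y)$. It follows that $\Delta(w,zw)/d_y$ converges, along a subsequence, to a solution of a constant linear system with eigenvalues

$$
\lambda_u,\qquad -\lambda_s,\qquad \lambda_u-\beta,\qquad -\lambda_s-\beta .
$$

All four are irrational, so $ce^{-\sigma t}$ cannot be a component of this solution.

*Case $\xi\ne0$.* Here $d_y$ is comparable to the Euclidean distance near $\xi$. Along a subsequence, the normalized differences converge to a solution $(f,0,g)$ of the variational equation along the orbit of $\xi$. Its second component vanishes on all of $\mathbb R$, by analyticity. With $\phi=g/f$, this equation gives

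$$
x\phi=\rho-z,\qquad \dot\phi=y+(\sigma-\beta)\phi .
$$

Differentiating the first identity and substituting the second yields

$$
y\,(\sigma\phi+2x)=\beta\rho . \tag{A.1}
$$

So $y$ never vanishes, and by symmetry we may take $y>0$. Then $x(t)=\int_0^\infty\sigma e^{-\sigma t'}y(t-t')\,dt'>0$.

If $\phi\le0$ on $\mathbb R$, then $\dot y=x\phi-y\le-y$, and $y$ is unbounded in the past. Hence $\phi$ is positive at some time, after which it tends to $+\infty$. By (A.1), $y\to0$, and so $x\to0$ and $z\to0$. But then

$$
\tfrac{d}{dt}(x/\sigma+y)=x(\rho-1-z)>0
$$

for large $t$. A positive increasing function cannot tend to zero, so this case is also impossible. ∎

## Appendix B. Proofs of the Lemmas on the Physical Measure

*Proof of Lemma 2.3.* Consider the compact shell

$$
K=\{\xi\in B:\ \max\{e^{\lambda_s}|s|,\ e^{\beta}|v|\}\ge b\}.
$$

Let $\xi\in\Lambda\cap K\cap\{u=0\}$. By Fact 1.1(d), some $\Phi_t$ carries a neighbourhood of $\xi$ into a flow box over a cross-section. In that box $\mu$ is the product of its flux with $dt$.

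Nearby points on the stable curve through $\Phi_t\xi$ follow the orbit of $\xi$ to the origin. Hence the image of $\{u=0\}$ is locally the union of the flow lines through this curve. The $h$-neighbourhood of the curve projects into an interval of length $O(h)$, so it has flux $O(h)$. A finite cover of $\Lambda\cap K\cap\{u=0\}$ gives

$$
\mu(K\cap\{|u|\le h\})\lesssim h .
$$

The set $B\cap\{s=v=0\}$ is $\mu$-null, by recurrence and because $\mu\{0\}=0$. Every other point of $B$ with $|u|\le h$ lies in $\Phi_n(K\cap\{|u|\le he^{-\lambda_un}\})$ for some integer $n\ge0$. Summing over $n$ and using invariance proves the first bound.

For $h\ge c_B$, the second bound follows from the first. For $h<c_B$, define $t$ by $he^{\lambda_st}=c_B$. A point of $\mathcal A\cap B$ with $|u|\le h'$ and $|s|\le h$ cannot reach $\partial B$ in a backward time shorter than $t$. Its image under $\Phi_{-t}$ therefore lies in $B$ and satisfies

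$$
|u|\le h'e^{-\lambda_ut}=h'(h/c_B)^{\theta-1}.
$$

Invariance and the first bound give the second. The last claim follows from (2.2). ∎

*Proof of Lemma 2.4.* The conditional densities in Fact 1.1(b) are positive and continuous. Hence there is a nonzero Borel measure $\nu$ on $C^1([-1,1];\mathbb R^3)$, carried by regular parametrizations of unstable arcs, such that

$$
\mu\ge\int\Gamma_*\mathrm{Leb}\ d\nu(\Gamma). \tag{B.1}
$$

By ergodicity, $\nu$-almost every arc contains a point whose backward orbit accumulates on all of $\Lambda$. Fix such an arc $\Gamma_0$ in the support of $\nu$. Its points are backward asymptotic to one another, so they all have this property.

By Fact 1.1(c), there are three distinct interior points of $\Gamma_0$ in $W^s(0)$. They lie on different orbits. Indeed, if $\xi$ and $\Phi_t\xi$ were both on $\Gamma_0$ with $t\ne0$, then $\Phi_t$ would fix every backward limit point of $\xi$. It would thus fix all of $\Lambda$, which contains nonperiodic orbits.

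Each of the three orbits eventually lies in $B\cap\{u=0\}$. There $s\ne0$, because $\mathcal A$ meets the axis only at the origin. Two of them have the same sign of $s$. For small $s_0$ of that sign, they cross $\{s=s_0\}$ at distinct interior points $\xi_i=(0,s_0,v_i)$. We label these so that $v_1\ne0$.

By (2.1), every vector at $\xi_i$ that is contracted in forward time lies in the plane $\{du=0\}$. This plane therefore contains $E^s$, and so it differs from $E^{cu}$. The two planes meet exactly along the vector field $(0,-\lambda_ss_0,-\beta v_i)$. It follows that $(du,ds)$ is injective on $E^{cu}$ at both points, and that $(du,dv)$ is injective on $E^{cu}$ at $\xi_1$.

Write $\xi_i=\Phi_{t_i}\Gamma_0(a_i)$, and consider the maps

$$
F_\Gamma(a,t)=(u,s)\big(\Phi_t\Gamma(a)\big).
$$

By Fact 1.1(b), $F_{\Gamma_0}$ is a local diffeomorphism at $(a_i,t_i)$. Given $N$, choose a small rectangle $V$ about this point. For all $\Gamma$ sufficiently $C^1$-close to $\Gamma_0$, the following hold:

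- the points $\Phi_t\Gamma(a)$ with $(a,t)\in V$ lie in $N$;
- the set $F_\Gamma(V)$ contains a fixed neighbourhood of $(0,s_0)$;
- the Jacobian of $F_\Gamma$ is bounded on $V$, uniformly in $\Gamma$.

These arcs have positive $\nu$-measure. Push (B.1) forward by $\Phi_t$ and average over the times $t$ occurring in $V$. Since $\mu$ is invariant, this proves the assertion for $(u,s)$. The proof for $(u,v)$ is the same. ∎
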